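# Transelliptical Component Analysis at the Rate $n^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data, the error of principal component analysis vanishes together with the first discarded eigenvalue $\lambda_{q+1}$. The error of Transelliptical Component Analysis (TCA) can remain of order $n^{-1/2}$. We show that unknown marginal transformations do not force this loss. With the dimension fixed and the latent variables taken up to their units, we estimate the principal subspace from ranks at the rate $\sqrt{\lambda_{q+1}/n}+n^{-3/2}$, and we prove that no estimator does better. The unknown transformations therefore act, in rate, like noise of standard deviation $1/n$. For a rank-deficient transelliptical distribution, the minimax rate is $n^{-3/2}$ for the subspace and $1/n$ for the latent scores. The estimator runs in polynomial time and needs no moments. When $\lambda_{q+1}\le 1/n$, it does not need the law of the generating variable.

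## 1 Introduction

Let $x_1,\dots,x_n$ be independent copies of $X\in\mathbb R^d$. Scale-invariant principal component analysis (PCA) seeks the span of the $q$ leading eigenvectors of a correlation matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. It is most useful when $\lambda_{q+1}$ is small. For Gaussian data it is then also most accurate, since the minimax error is proportional to $\sqrt{\lambda_{q+1}/n}$ [16].

Han and Liu [6] extended PCA to *transelliptical* distributions, under which unknown increasing functions of the coordinates are jointly elliptical. Unlike the meta-elliptical family [4], theirs allows a singular latent correlation matrix. Their estimator, TCA, is built on Kendall's tau, and they argue that its flexibility costs almost nothing. Later bounds improve the dependence on the dimension [7, 17], but stay of order $n^{-1/2}$ as $\lambda_{q+1}\to0$. The efficiency theory of rank estimators [8, 9] concerns nonsingular matrices.

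This paper determines the cost of the unknown transformations when $\lambda_{q+1}$ is small. The minimax rate for the principal subspace, up to the units of the latent variables, is

$$\sqrt{\frac{\lambda_{q+1}}{n}}+n^{-3/2}.\tag{1.1}$$

The Gaussian rate thus survives exactly when $\lambda_{q+1}\gtrsim n^{-2}$.

First, we show that an approximate linear relation among the latent variables determines the transformations, up to affine maps, with error $\sqrt{\lambda_{q+1}}+1/n$. A linear program finds them. By comparison, inverting the empirical marginal distributions gives error $n^{-1/2}$, even when the latent law is known.

Second, we run a weighted PCA on the transformed data. Ellipticity turns the first-order effect of the transformation errors into a change of units. This gives (1.1) for an unknown generating variable when $\lambda_{q+1}\le1/n$, and for a known one without that restriction.

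Third, we prove the matching lower bound, already for Gaussian copulas. A rotation of one loading vector by $cn^{-3/2}$ can be hidden by moving the latent points so that every rank is preserved.

Recovering a low-rank matrix from the orderings of its columns is the nonmetric factor analysis of Kruskal and Shepard [10]. The question of how much metric information orderings carry goes back to [14]. Lyu and Fu [12] prove identifiability in such a model, and [1] studies related problems in which the number of orderings grows. We know of no earlier sharp rates for a fixed number of orderings.

Several tools are borrowed. Our linear program is a finely binned $L^1$ version of smallest additive principal components [3]. Its analysis uses compactness as in [2], expansion as in [15], and the small-ball method [13]. The use of ellipticity follows Li and Duan [11].

## 2 Background

We write $|\cdot|$ for the Euclidean norm or a cardinality, $\|\cdot\|$ for the operator norm, and $\Pi_E$ for the projection onto $E$. Positive constants $c,C$ may change from line to line.

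### 2.1 Transelliptical Distributions

The vector $X$ is transelliptical with correlation matrix $\Sigma=\sum_k\lambda_k\theta_k\theta_k^T$ if there are strictly increasing $f_j$ such that

$$Z:=(f_1(X_1),\dots,f_d(X_d))^T=\sum_{k\le d_0}\sqrt{\lambda_k}\,\theta_kG_k.$$

Here $G$ is spherically symmetric in $\mathbb R^{d_0}$, with $\operatorname{rank}\Sigma\le d_0\le d$, and $|G|$ is the *generating variable*. Put

$$Y=(G_1,\dots,G_q)^T,\qquad A=(\sqrt{\lambda_1}\theta_1,\dots,\sqrt{\lambda_q}\theta_q),\qquad W=Z-AY.$$

Then $Y$ is the vector of standardized principal component scores, and the range $\mathcal U$ of $A$ is the principal subspace. We have $A^TW=0$ and $|W|\le\sqrt{\lambda_{q+1}}\,|G|$. The rows of $A$ are $a_j^T$.

TCA uses $\widehat R=[\sin(\pi\widehat\tau_{jk}/2)]$, where $\widehat\tau_{jk}$ is Kendall's tau. The identity $\Sigma_{jk}=\sin(\pi\tau_{jk}/2)$ and Hoeffding's inequality give $\max_{j,k}|\widehat R_{jk}-\Sigma_{jk}|=O_P(\sqrt{\log d/n})$ [6].

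The following fact replaces moment assumptions.

**Lemma 2.1.** *Let $G$ be spherical, $E$ a subspace and $K$ a constant. If $\dim E\ge1$, then $\mathbb P(|G|>t,\ |\Pi_EG|\le K)\le C/t$. If $\dim E\ge2$, then $\mathbb E[|G|^2;\ |\Pi_EG|\le K]\le C$. The constant does not depend on the law of $|G|$.*

*Proof.* The direction of $G$ is uniform. Given $|G|$, the event $|\Pi_EG|\le K$ therefore has probability at most $\min(1,C|G|^{-\dim E})$. ∎

### 2.2 A Scale-Invariant Loss

The data do not fix the unit of $f_j(X_j)$. For a $q$-dimensional subspace $\mathcal V$ we accordingly use the loss

$$\operatorname{dist}(\mathcal V,\mathcal U)=\min\{\|\Pi_{\mathcal V}-\Pi_{D\mathcal U}\|:\ D\text{ diagonal},\ \tfrac12\le D_{jj}\le2\}.$$

The minimum over $D$ is needed even for Gaussian data. Their standard deviations are known only to within $n^{-1/2}$, whatever $\lambda_{q+1}$ is. After the rescaling, $(q-1)(d-q-1)$ parameters remain.

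One of them is a cross-ratio. Given a basis matrix of a subspace, let $[jk]$ be the determinant of its rows $j,k,5,\dots,q+2$. The ratio $\chi=[13][24]/([14][23])$ is unchanged by a change of basis or a rescaling of rows. If these minors of $A$ are bounded away from zero and the loss is small, then

$$|\chi(\mathcal V)-\chi(\mathcal U)|\le C\operatorname{dist}(\mathcal V,\mathcal U).\tag{2.1}$$

**Proposition 2.1.** *Let $Z=AY$ be Gaussian with $d=4$, $q=2$ and $a_j=(\cos\phi_j,\sin\phi_j)^T$, where $0=\phi_1<\dots<\phi_4<\pi$. The leading eigenspace of $\widehat R$ has loss of exact order $n^{-1/2}$.*

*Proof.* Let $\widehat\phi_j/\pi$ be the fraction of pairs for which the normal to $Y_i-Y_{i'}$ has angle in $[0,\phi_j]$ modulo $\pi$. Counting discordant pairs gives $\widehat R_{jk}=\cos(\widehat\phi_j-\widehat\phi_k)$. To first order, the error in $\chi$ is a nonzero linear combination of $\widehat\phi_j-\phi_j$, $j\ge2$.

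This is a U-statistic. Its Hájek projection at $y$ tends, as $|y|\to\infty$, to a nonconstant step function of the direction of $y$. It is therefore nondegenerate, and (2.1) gives the lower bound. The upper bound follows from the rate of $\widehat R$. ∎

## 3 The Calibrated TCA

### 3.1 Model

Fix $q\ge2$, $d\ge q+2$, $\kappa>0$ and the law of $G$. We assume that $Y$ has a continuous, positive density, as in the Gaussian, $t$ and Cauchy cases. The model is

$$\mathcal M(\sigma):\quad\begin{cases}f_1,\dots,f_d\text{ are arbitrary strictly increasing functions},\\ \text{every }q\times q\text{ minor of }A\text{ has absolute value at least }\kappa,\\ \lambda_{q+1}\le\sigma^2.\end{cases}$$

The second condition says that the loadings are in general position. It implies $\lambda_q\ge c$ and $|\Sigma_{jk}|\le1-c$ for $j\ne k$.

We let $\sigma=\sigma_n\to0$ at any speed, with $\sigma=0$ allowed. All $O_P$ statements hold along every sequence of distributions in $\mathcal M(\sigma_n)$, and hence uniformly.

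### 3.2 Algorithm

Fix $\alpha\in(0,1/4)$ and a large integer $L$ divisible by 8. Split the sample into three parts of size $\lfloor n/3\rfloor$.

**Step 1 (pilot).** From the first part, compute the interval $I_j$ between the $\alpha$ and $1-\alpha$ sample quantiles of each variable. Let $\widehat M$ have the eigenvectors of $\widehat R$, with the $q$ largest eigenvalues inverted and the others replaced by 1.

**Step 2 (calibration).** For each variable $j_0$, choose a set $J\ni j_0$ of $m=q+1$ variables. Retain the rows of the second part with $x_{ij}\in I_j$ for all $j\in J$. Drop the last few, so that their number is $N=pL$ for an integer $p$.

For each $j\in J$, cut $I_j$ at every $L$th retained order statistic into $p$ *bins* of $L$ points. Over functions $h_j$ that are constant on bins, solve

$$\min_h\ \frac1N\sum_{i=1}^N\Big|\sum_{j\in J}h_j(x_{ij})\Big|\quad\text{subject to}\quad\ell(h_{j_0})=1.\tag{3.1}$$

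Here $p\,\ell(h_{j_0})$ is the sum of the values on the upper $\lfloor p/2\rfloor$ bins minus the sum on the lower $\lfloor p/2\rfloor$ bins. Keep $\widehat h_{j_0}$.

**Step 3 (PCA).** On the third part, standardize each $\widehat h_j$ to mean 0 and variance 1 over the values in $I_j$. Give row $i$ the weight

$$\widehat\omega_i=\big(1-2\,\widehat h(x_i)^T\widehat M\,\widehat h(x_i)\big)_+$$

if $x_i$ lies in the box $\prod_jI_j$, and weight 0 otherwise. Let $\widehat\Theta$ hold the $q$ leading eigenvectors of the weighted, centered covariance matrix of the $\widehat h(x_i)$. Output its range $\widehat{\mathcal U}$ and, for rows in the box, the scores $\widehat Y_i=\widehat\Theta^T\widehat h(x_i)$.

The procedure uses only ranks. It consists of $d$ linear programs and two eigendecompositions.

## 4 Theoretical Properties

Constants may depend on $d,q,\kappa,\alpha$ and the law of $G$. Let $z_\alpha$ be the $1-\alpha$ quantile of $G_1$. We scale $G$ so that $\operatorname{Var}(G_1\mid|G_1|\le z_\alpha)=1$, which forces $z_\alpha>1$.

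Integration in polar coordinates shows that the density of $G_1$ is bounded above and below on compact sets. Hence the endpoints of $I_j$, on the latent scale, are $\pm z_\alpha+O_P(n^{-1/2})$.

### 4.1 Rank-based Estimation of the Transformations

**Theorem 4.1.** *Let $L$ be a sufficiently large constant. On $I_j$ we can write*

$$\widehat h_j(X_j)=u_j\{Z_j+e_j(Z_j)\}+v_j,\qquad u_j>0,\tag{4.1}$$

*where $e_j$ does not depend on the third part and has $L^2$ norm $O_P(\sigma+1/n)$ on the latent interval.*

The program has a constant number of observations per parameter, so a covering argument alone does not suffice. We control the bulk of the bins by uniform convergence and the exceptional bins by expansion.

Condition on the first part and on $N$. Let $z_j$ be the increasing affine function of $Z_j$ that maps the latent interval onto $[-1,1]$. The retained rows are independent draws from $P$, the law of $(z_j)_{j\in J}$ conditioned on the cube $[-1,1]^J$. Their empirical law is $P_N$. Cramer's rule, applied to the rows of $A$ in $J$, gives

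$$\sum_{j\in J}\mu_jz_j+\mu_0=\nu,\qquad c\le|\mu_j|\le C\ \ (j\in J),\qquad|\nu|\le C\sigma|G|.\tag{4.2}$$

Let $\mathcal N\subset L^2[-1,1]^J$ consist of the tuples $(u\mu_jz+v_j)_{j\in J}$ with $\sum_jv_j=u\mu_0$. In this subsection, $c$ and $C$ do not depend on $L$.

**Lemma 4.1.** *For large $n$:*

1. *The cube has probability at least $c$. The univariate densities of $P$ lie in $[c,C]$, and its bivariate densities are at most $C$.*
2. *$\mathbb E_P|\nu|\le C\sigma$, and $P(|\nu|>\sigma t\mid z_j)\le C/t$.*
3. *If $e\perp\mathcal N$, then $\sum_j\int e_j^2\le C\,\mathbb E_P\big(\sum_je_j(z_j)\big)^2$.*

*Proof.* Write $Z_j=\beta_j^TG$ with $|\beta_j|=1$. Take $J'\subset J$ of size $q$, and let $E=\operatorname{span}\{\beta_j:j\in J'\}$. The vector $z_{J'}$ is a well-conditioned affine image of a copy of $Y$. Before conditioning, its density therefore lies in $[c,C]$ on the cube.

For $j\in J'$, write $G=Z_j\beta_j+G'$. Given $Z_j$, the vector $G'$ is spherical in $\beta_j^\perp$. We have $Z_k=\Sigma_{jk}Z_j+\beta_k^TG'$, and each $\beta_k$, $k\in J$, is within $C\sigma$ of $E$. So if $|z_j|\le1$, the point lies in the cube whenever $|\Pi_EG'|\le c$ and $\sigma|G'|\le c$.

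The first of these events has conditional probability bounded below. By Lemma 2.1, it occurs without the second with conditional probability $O(\sigma)$. This proves part 1. On the cube $|\Pi_EG|\le C$, so Lemma 2.1, applied to $G$ and to $G'$, gives part 2.

Suppose part 3 fails. Along some sequence there are $e^{(n)}\perp\mathcal N$ with

$$\sum_j\mathbb E_P(e^{(n)}_j)^2=1,\qquad\mathbb E_P\Big(\sum_je^{(n)}_j\Big)^2\to0.$$

Pass to a subsequence on which $A$ and $\mu$ converge and $e^{(n)}$ converges weakly to some $e$. Since $\nu\to0$ in probability, the density of each $z_{J'}$ under $P$ converges in $L^1$. The limit is its density under the noiseless law $P_\infty$. By boundedness, the univariate and bivariate densities converge in $L^2$.

The cross terms $\sum_{j\ne k}\mathbb E_Pe_j^{(n)}e_k^{(n)}$ thus have kernels converging in Hilbert–Schmidt norm. They converge to the cross terms of $e$. Their limit is $-1$, so $e\ne0$. Weak lower semicontinuity of the diagonal terms then gives $\sum_je_j(z_j)=0$ almost surely under $P_\infty$.

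Use $z_{J'}$ as coordinates, and let $k$ be the remaining index. Differentiate this identity, as a distribution, in two distinct coordinates. Only $e_k$ survives, and we obtain $e_k''=0$ on $(-1,1)$. Since $k$ is arbitrary, every $e_j$ is affine. The only affine relations under $P_\infty$ are multiples of the limit of (4.2). Hence $e$ lies in the limit of $\mathcal N$ and is also orthogonal to it, a contradiction. ∎

By part 1, $N\asymp n$ with probability tending to one. Index the $mp$ bins by $b$, and let $w_b/p$ be the $P$-probability of bin $b$. Its width is at most $Cw_b/p$.

**Lemma 4.2.** *For each $\varepsilon\in(0,1)$ there is $\varepsilon_0>0$ such that, for every large $L$, the following hold with probability tending to one.*

1. *$p^{-1}\sum_bw_b^k\le C$ for $k\le8$.*
2. *$|P_N(H)-P(H)|\le C\sqrt{\log L/L}$ for all sets $H=\{|\sum_jh_j(z_j)|\ge t\}$, where each $h_j$ is a step function with at most $p$ pieces.*
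3. *For every set $S$ of at most $\varepsilon_0p$ bins, at most $\varepsilon L|S|$ triples $(i,j,j')$ with $j\ne j'$ have both $z_{ij}$ and $z_{ij'}$ in bins of $S$.*

*Proof.* Bin probabilities are sums of uniform spacings. Representing these by exponential variables and applying the law of large numbers gives part 1.

On $2N$ points, the pieces of each $h_j$ can be chosen in at most $(2eL)^p$ ways. Given the pieces, $H$ is a union of two half-spaces in $mp+1$ parameters. Sauer's lemma bounds the number of traces by $\exp(Cp\log L)$, and the Vapnik–Chervonenkis inequality gives part 2.

For part 3, fix $j\ne j'$ and transform both margins to be uniform. The joint density remains bounded. Prescribe the ranks, in both coordinates, of $M\le N/2$ given points. Conditionally on the other points, the positions that produce the prescribed $j$-ranks have volume

$$V_j=\prod_g\frac{\Delta_g^{n_g}}{n_g!}.$$

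Here $\Delta_g$ are the spacings of the other points, and the ranks determine the integers $n_g$, which sum to $M$. The Dirichlet moment formula gives

$$\mathbb EV_j^2=\frac{(N-M)!}{(N+M)!}\prod_g\binom{2n_g}{n_g}\le\Big(\frac{16}{N^2}\Big)^M.$$

By Cauchy–Schwarz, the prescribed ranks have probability at most $C^M\mathbb EV_jV_{j'}\le(C/N^2)^M$.

Now fix $k\le\varepsilon_0p$ bins in each of the two coordinates. Put $\varepsilon'=\varepsilon/m^2$ and $M=\lceil\varepsilon'kL\rceil$. For small $\varepsilon_0$, the probability that $M$ points lie in both unions is at most

$$\Big(\frac{eN}M\Big)^M(kL)^{2M}\Big(\frac C{N^2}\Big)^M\le\Big(\frac{Ck}{\varepsilon'p}\Big)^M\le\Big(\frac kp\Big)^{\varepsilon'kL/2}.$$

There are at most $(ep/k)^{2k}$ choices of bins. If $\varepsilon'L\ge8$, the union bound is $\sum_{1\le k\le\varepsilon_0p}(ek/p)^{2k}\to0$. Summing over the pairs $(j,j')$ proves part 3. ∎

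*Proof of Theorem 4.1.* Regard the solution of (3.1) as a tuple of functions of the $z_j$. Project it onto $\mathcal N$:

$$\widehat h_j(z)=u\mu_jz+v_j+e_j(z),\qquad e\perp\mathcal N.$$

Let $\bar z$ be the left endpoint of the bin containing $z$. The function $\bar e_j=\widehat h_j-u\mu_j\bar z-v_j$ is constant on bins, and we denote its values by $\bar e_b$. The fitted residuals are

$$r_i=\sum_j\bar e_j(z_{ij})+u\rho_i,\qquad\rho_i=\sum_j\mu_j\bar z_{ij}+\mu_0.\tag{4.3}$$

Let $\rho_b^*$ be the $(L/8)$th largest $|\rho_i|$ in bin $b$, and put

$$\tau=\frac1p+P_N|\rho|+\Big(\frac1p\sum_b(\rho_b^*)^8\Big)^{1/8}.$$

We claim that $\tau=O_P(\sigma+1/n)$. Each $\rho_i$ is $\nu_i$ plus rounding errors, and Lemma 4.2(1) controls the latter. Given the coordinate that defines a bin, the $\nu_i$ are independent. By Lemma 4.1(2), the probability that $L/8$ of the $|\nu_i|$ in the bin exceed $\sigma t$ is at most $2^L(C/t)^{L/8}$. This gives the required eighth moment when $L\ge72$.

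*Balance within bins.* We have $\ell(\bar z_{j_0})\ge c$ with probability tending to one. Comparison with a multiple of $(\mu_j\bar z_j)_j$, shifted to include $\mu_0$, shows that the optimal value $\Phi$ of (3.1) is at most $C\tau$. In particular, we may assume $\Phi\le1/2$.

By duality there are $s_i\in[-1,1]$, equal to $\operatorname{sign}r_i$ when $r_i\ne0$, such that

$$\frac1N\sum_is_i\sum_jh_j(z_{ij})=\Phi\,\ell(h_{j_0})$$

for every $h$ that is constant on bins. Taking the indicator of a bin gives $|\sum_{i\in b}s_i|\le L/2$. Every bin therefore contains at least $L/4$ points with $r_i\le0$ and at least $L/4$ with $r_i\ge0$.

*Large errors are rare.* Let $S_t=\{b:|\bar e_b|>t\}$. Apply Lemma 4.2 with $\varepsilon=m^{-8}/16$, and let $\delta$ be the least $t\ge0$ with $|S_t|\le\varepsilon_0p$.

Suppose $b\in S_{mt}$. By (4.3) and the balance just proved, at least $L/4$ points of $b$ either lie in another bin of $S_t$ or have $|u\rho_i|>t$. If $|u|\rho_b^*\le t$, at least $L/8$ are of the first kind. For $t\ge\delta$, Lemma 4.2(3) now yields

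$$|S_{mt}|\le\tfrac12m^{-8}|S_t|+|\{b:|u|\rho_b^*>t\}|.$$

Multiply by $8m^8t^7$ and integrate over $t>\delta$:

$$\sum_b\bar e_b^8-mp(m\delta)^8\le\frac12\sum_b\bar e_b^8+m^8u^8\sum_b(\rho_b^*)^8.$$

Together with Cauchy–Schwarz and Lemma 4.2(1), this gives

$$\Big(\frac1p\sum_b\bar e_b^8\Big)^{1/8}+\sum_j\|\bar e_j\|_{L^4(P)}\le C(\delta+|u|\tau),\qquad\|e_j-\bar e_j\|_{L^4(P)}\le C|u|\tau.\tag{4.4}$$

*Typical errors are small.* Suppose $\delta>K|u|\tau$ for a large constant $K$. More than $\varepsilon_0p$ bins have $|\bar e_b|\ge\delta$. For large $L$, Lemma 4.2(2) gives $\|\bar e_j\|_{L^2(P)}\ge c\delta$ for some $j$. Lemma 4.1(3) and (4.4) then give

$$\Big\|\sum_j\bar e_j\Big\|_{L^2(P)}\ge c\delta,\qquad\Big\|\sum_j\bar e_j\Big\|_{L^4(P)}\le C\delta.$$

By the Paley–Zygmund inequality, $P(|\sum_j\bar e_j|\ge c\delta)\ge c$. These constants do not depend on $L$. For large $L$, Lemma 4.2(2) therefore gives $P_N|\sum_j\bar e_j|\ge c\delta$. By (4.3), the same quantity is at most $\Phi+|u|\tau$. In all cases, then, $\delta\le C(1+|u|)\tau$.

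Finally, the constraint reads $1=u\mu_{j_0}\ell(\bar z_{j_0})+\ell(\bar e_{j_0})$, and (4.4) bounds the last term by $C(1+|u|)\tau$. Hence $c\le u\mu_{j_0}\le C$. Now (4.4) gives $\|e_{j_0}\|_{L^2}\le C\tau$. Dividing by the slope proves (4.1). ∎

### 4.2 Subspace and Score Estimators

Let $\mathcal I$ be the rows of the third part whose coordinates all lie between their $2\alpha$ and $1-2\alpha$ population quantiles. Define the score error by

$$\operatorname{err}(\widehat Y)^2=\min_{T\in\mathbb R^{q\times q},\ t\in\mathbb R^q}\ \frac1n\sum_{i\in\mathcal I}|Y_i-T\widehat Y_i-t|^2.$$

**Theorem 4.2.** *With $L$ as in Theorem 4.1,*

$$\operatorname{dist}(\widehat{\mathcal U},\mathcal U)=O_P\Big(n^{-3/2}+\frac\sigma{\sqrt n}+\sigma^2\Big),\qquad\operatorname{err}(\widehat Y)=O_P\Big(\sigma+\frac1n\Big).$$

*In particular, the rate $n^{-3/2}+\sigma/\sqrt n$ is attained when $\sigma\le n^{-1/2}$.*

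*If $\sigma>n^{-1/2}$ and the distribution function $Q$ of $G_1$ is known, that rate is attained by replacing Step 2 with $\widehat h_j=Q^{-1}\circ\widehat F_j$. Here $\widehat F_j$ is the empirical distribution function of the second part.*

*Proof.* Suppose (4.1) holds with $L^2$ error $O_P(\eta)$, where $\eta\to0$. Put

$$\delta_1=\sigma+\eta,\qquad\delta_2=\eta+n^{-1/2}.$$

We show that the two errors are $O_P(\delta_1\delta_2)$ and $O_P(\delta_1)$. This suffices, because Theorem 4.1 gives $\eta=\sigma+1/n$, and the Dvoretzky–Kiefer–Wolfowitz inequality gives $\eta=n^{-1/2}$ when $Q$ is known.

Condition on the first two parts. After standardization, a row in the box satisfies

$$\widehat h(X)=D_0(AY+\zeta)+v,\qquad\zeta=W+e(Z),$$

where $D_0$ is diagonal and both $D_0-I$ and $v$ are $O_P(\delta_2)$. In the box $|Y|\le C$. By Lemma 2.1, $\zeta$ has root mean square $O_P(\delta_1)$ there.

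Consider the ideal weight $\omega=(1-2|Y|^2-2|W|^2)_+$. Its support has $|Z_j|\le1<z_\alpha$, so it lies in the box with probability tending to one. The matrix $\widehat M$ estimates the quadratic form $Z\mapsto|Y|^2+|W|^2$ with error $O_P(n^{-1/2})$. Since the weight is Lipschitz, $\widehat\omega-\omega$ has empirical root mean square $O_P(\delta_2)$.

Ellipticity enters here. Both $\omega$ and the law of $(Y,W)$ are invariant under orthogonal maps of $Y$. Hence

$$\mathbb E\,\omega Y=0,\qquad\mathbb E\,\omega WY^T=0,\qquad\mathbb E\,\omega YY^T=kI\ \text{ with }k\ge c.$$

The maps that fix $a_j$ also fix $Z_j$, so $\mathbb E[\omega\,e_j(Z_j)Y]$ is parallel to $a_j$. Thus $\mathbb E\,\omega\zeta Y^T=k\Delta A$ for a diagonal matrix $\Delta=O_P(\eta)$.

Replacing this expectation by a sample mean costs $O_P(\delta_1n^{-1/2})$. Replacing $\omega$ by $\widehat\omega$ costs $O_P(\delta_1\delta_2)$ by Cauchy–Schwarz, and so does centering. Let $\widehat{\operatorname{Cov}}$ denote covariance with the weights $\widehat\omega$. We obtain

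$$\Gamma:=\widehat{\operatorname{Cov}}(\zeta,Y)\,\widehat{\operatorname{Cov}}(Y)^{-1}=\Delta A+O_P(\delta_1\delta_2).\tag{4.5}$$

Put $\widetilde A=D_0(A+\Gamma)$ and $\widetilde\zeta=D_0(\zeta-\Gamma Y)$. Since $\widehat{\operatorname{Cov}}(\widetilde\zeta,Y)=0$,

$$\widehat{\operatorname{Cov}}(\widehat h)=\widetilde A\,\widehat{\operatorname{Cov}}(Y)\widetilde A^T+\widehat{\operatorname{Cov}}(\widetilde\zeta).$$

The first matrix has rank $q$, with nonzero eigenvalues bounded below. The second has norm $O_P(\delta_1^2)=o_P(1)$.

We have $A^TW=0$ and $\widetilde A^TD_0=A^T+O_P(\delta_2)$. Therefore $\widetilde A^T\widetilde\zeta$ has weighted root mean square $O_P(\delta_2)$, and $\|\widehat{\operatorname{Cov}}(\widetilde\zeta)\widetilde A\|=O_P(\delta_1\delta_2)$. The Davis–Kahan theorem places $\widehat{\mathcal U}$ within $O_P(\delta_1\delta_2)$ of the range of $\widetilde A$. By (4.5), that range is within $O_P(\delta_1\delta_2)$ of $D_0(I+\Delta)\mathcal U$. The diagonal factor tends to $I$, which proves the first bound.

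For the scores, $\widehat Y_i=\widehat\Theta^TD_0AY_i+\widehat\Theta^Tv+\widehat\Theta^TD_0\zeta_i$. The matrix $\widehat\Theta^TD_0A$ has a bounded inverse with probability tending to one. This proves the second bound. ∎

**Corollary 4.1 (Sparse components in high dimensions).** *Let $d$ grow with $\log d=o(n)$, and let $\lambda_q-\lambda_{q+1}\ge\kappa$. Suppose $\theta_1,\dots,\theta_q$ are supported on an unknown set $S$ of fixed, known size $s$, and $X_S$ follows $\mathcal M(\sigma)$. Then the rates of Theorem 4.2 are attainable, with no dependence on $d$.*

*Proof.* Select the $s$-set that maximizes the sum of the $q$ largest eigenvalues of its block of $\widehat R$. Every rank-$q$ projection $\Pi$ satisfies

$$\operatorname{tr}\Sigma(\Pi_{\mathcal U}-\Pi)\ge\tfrac\kappa2\|\Pi_{\mathcal U}-\Pi\|_F^2.$$

The right side is at least $c$ if the support of $\Pi$ misses a variable of $S$. Since $\widehat R$ is entrywise consistent, $S$ is selected with probability tending to one. By interlacing, $\Sigma_{SS}$ has the same leading eigenvectors. Apply Theorem 4.2 to $X_S$. ∎

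### 4.3 Minimax Lower Bounds

**Theorem 4.3.** *Let $G$ be Gaussian with $d_0=d$, and let $\kappa$ be small enough. There is $c>0$ such that, for large $n$, all estimators, rank-based or not, satisfy*

$$\sup_{\mathcal M(\sigma)}\mathbb P\Big(\operatorname{dist}(\widehat{\mathcal U},\mathcal U)\ge c\Big(n^{-3/2}+\frac\sigma{\sqrt n}\Big)\Big)\ge\frac15,\qquad\sup_{\mathcal M(0)}\mathbb P\Big(\operatorname{err}(\widehat Y)\ge\frac cn\Big)\ge\frac15.$$

We may take $G$ standard normal. Fix a $d\times q$ matrix $A$ with unit rows whose $q\times q$ minors exceed $2\kappa$ in absolute value. A rotation of $Y$ brings it to the form of Section 2.1.

As a function of $a_1$, the cross-ratio is a quotient of two nonproportional linear forms. It thus has a nonzero derivative along some unit vector $v\perp a_1$. Let $A_\delta$ be $A$ with $a_1$ replaced by $(a_1+\delta v)/|a_1+\delta v|$. By (2.1), for small $\delta$, no subspace has loss below $c\delta$ for both $A$ and $A_\delta$.

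**Lemma 4.3.** *Let $\delta=c_1n^{-3/2}$ with $c_1$ small. For large $n$, the laws of the column ranks of $(AY_i)_{i\le n}$ and of $(A_\delta Y_i)_{i\le n}$ are within total variation distance $1/2$.*

*Proof.* Let $w=c_0/n$ with $c_0$ small. Draw independent $V_i$ from a density supported in the unit ball with a smooth square root. Put $\widetilde Y_i=Y_i-wV_i$.

Given $\widetilde Y$, the $V_i$ remain independent. Their densities are multiplied by $\exp(-wV_i^T\widetilde Y_i-w^2|V_i|^2/2)$ and renormalized. If $|\widetilde Y_i|\le n$, this tilt and its gradient are bounded, and the tilt is bounded below. Shifting $Y_i$ by a vector $x$ then costs conditional squared Hellinger distance at most $C|x|^2/w^2$.

*The graph of near ties.* Join $i$ and $i'$ by an edge of color $j$ if $|a_j^T(\widetilde Y_i-\widetilde Y_{i'})|\le3w$. Parallel edges count as cycles of length two. Given the position of any one of its vertices, a specified colored path with $k$ edges has probability at most $(Cw)^k$.

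A cycle with more than one color has a vertex where two colors meet. Given the other vertices, this vertex must lie in two nonparallel slabs, which has probability at most $(Cw)^2$. The expected number of such cycles is therefore at most $\sum_{k\ge2}(Cdnw)^k\le0.1$.

Suppose every cycle has a single color. Then there are numbers $t_i$, depending only on $\widetilde Y$, with

$$t_i+v^T\widetilde Y_i=t_{i'}+v^T\widetilde Y_{i'}\ \text{ on edges of color }1,\qquad t_i=t_{i'}\ \text{ on all other edges}.$$

Indeed, the prescribed increments sum to zero around each cycle. Set $t=0$ at one vertex of each component. Then $|t_i|$ is at most twice the sum of $|\widetilde Y|$ along a self-avoiding path from $i$. Summing over all such paths gives

$$\mathbb Et_i^2\le C\sum_{k\ge1}(k+1)^2(Cdnw)^k\le C.$$

So, on an event $\mathcal G$ of probability at least $0.8$, the $t_i$ exist and $\sum_i(t_i^2+|\widetilde Y_i|^2)\le Cn$. Set $t=0$ off $\mathcal G$.

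*The coupling.* Put $Y_i'=Y_i+\delta t_ia_1$. Summing the squared Hellinger distances, the laws of $Y'$ and $Y$ differ in total variation by at most $C\delta\sqrt n/w=Cc_1/c_0\le0.1$. We have

$$(a_1+\delta v)^TY_i'=a_1^TY_i+\delta(t_i+v^T\widetilde Y_i)+\delta w\,v^TV_i,$$

$$a_j^TY_i'=a_j^TY_i+\delta t_i\,a_j^Ta_1\qquad(j\ge2).$$

On $\mathcal G$, and for small $c_1$, each value moves by at most $w/2$. A pair with no edge of color $j$ has a gap exceeding $w$ in column $j$, so it keeps its order. A pair with an edge of color $j\ge2$ keeps its gap in that column exactly. For a pair with an edge of color 1, the gap in column 1 changes by at most $2\delta w$.

The probability that any pair has a gap this small in column 1 is at most $Cn^2\delta w\to0$. Hence $A_\delta Y'$ and $AY$ have the same ranks with probability at least $0.8-o(1)$. The total variation distance is at most $0.3+o(1)$. ∎

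The next lemma reduces arbitrary estimators to rank-based ones. Random sets of the kind used in its proof appear in [5].

**Lemma 4.4.** *Fix $n$, $\varepsilon>0$ and finitely many latent laws with continuous margins. There are random increasing homeomorphisms $f_j$, independent of the latent sample, with the following property. Up to total variation $\varepsilon$, the sorted columns of the data are independent of the latent sample and have the same law under every one of the latent laws.*

*Proof.* Choose disjoint compact intervals $H_1<\dots<H_K$ such that, with probability close to one, the latent entries of each column fall in distinct intervals.

We first find a random set of integers $s_1<\dots<s_K$ whose $n$-element subtuples $s_I$ all have nearly the same law. For each pair $I,I'$, let $\psi_{II'}$ be a $[0,1]$-valued function on the $n$-subsets of $\{1,\dots,M\}$. Color each $n$-subset by the rounded values of these functions. For large $M$, Ramsey's theorem gives a $K$-set $s$ for which

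$$\sum_{I,I'}\{\psi_{II'}(s_I)-\psi_{II'}(s_{I'})\}$$

is as small as desired. This expression is linear in $\psi$. By the minimax theorem, one random $s$ makes its expectation small for every $\psi$. All the total variation distances between the subtuples are then small.

On $H_k$ set $f_j^{-1}(z)=s_k+U_k+\gamma z$, where the $U_k$ are independent and uniform on $[0,1/2]$ and $\gamma>0$ is tiny. Extend this to an increasing homeomorphism, and make the choices independently over $j$. Whichever distinct intervals contain the latent values, the sorted column has nearly the law of $(s_k+U_k)_{k\le n}$. ∎

*Proof of Theorem 4.3.* By Lemma 4.4, we may restrict attention to randomized functions of the ranks, at an arbitrarily small cost in probability. Lemma 4.3 and Le Cam's two-point inequality then give the term $n^{-3/2}$.

For $\sigma>0$, take the $f_j$ to be the identity and compare $\Sigma_0$ with

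$$\Sigma_\delta=(1-\sigma^2)A_\delta A_\delta^T+\sigma^2I.$$

Both belong to $\mathcal M(\sigma)$ for small $\sigma$ and $\delta$. We have $\|\Sigma_0^{-1/2}A\|\le C$ and $\|\Sigma_0^{-1/2}\|\le1/\sigma$. For $\delta\le c\sigma$, the Kullback–Leibler divergence between the samples is therefore at most $Cn\delta^2/\sigma^2$. Taking $\delta=c\sigma/\sqrt n$ gives the other term.

For the scores, use the graph of Lemma 4.3. The expected fraction of nonisolated vertices is at most $Cc_0$. For small $c_0$, with probability at least $0.9$, the third part contains $cn$ isolated rows with $|\widetilde Y_i|\le z_{2\alpha}/2$. These rows belong to $\mathcal I$.

Given $\widetilde Y$, the ranks do not depend on the $V_i$ of these rows. Condition also on the other $V_i$ and on the estimator's randomization, which fixes $\widehat Y$. An error below $c'w$ then requires the first coordinates of these $V_i$ to lie within $c'\sqrt n$ of a fixed affine subspace of dimension at most $q+1$.

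Take two conditionally independent copies of this vector. Their difference has squared norm at least $cn$ with probability tending to one. Its projection onto the directions of the subspace is $O_P(1)$. For small $c'$, the probability that both copies meet the requirement thus tends to zero, and so does the probability that one does. ∎

## 5 Discussion

For Gaussian copulas, Theorems 4.2 and 4.3 establish (1.1) however slowly $\lambda_{q+1}$ tends to zero. With an unknown generating variable they establish it for $\lambda_{q+1}\le1/n$, a range that contains the transition at $n^{-2}$. In the singular case, the gain over TCA can be a factor of $n$.

We have not shown whether the extra term $\lambda_{q+1}$ can be removed when the generating variable is unknown. The score bound is proved sharp only for $\lambda_{q+1}\lesssim n^{-2}$. The rank and the number of active variables are fixed throughout, and the bin size $L$ is not explicit. No numerical experiments are reported.
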